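# STABLE BATCHED BANDITS: THE OPTIMAL PRICE OF FREE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much regret a batched bandit algorithm must incur if its pull counts are to be nearly deterministic, a property that validates classical confidence intervals. We require all $K$ counts to lie within a factor $e^{\pm\epsilon}$ of non-random values with probability $1-\delta$, on every instance. With $B$ batches and horizon $T$, the minimax regret under this requirement has order
$$\min\Big\{T,\ \frac{\sqrt{KT\log(1/\delta)}}{\epsilon}+\Big(\frac T\epsilon\Big)^{\alpha}\big(K\log(1/\delta)\big)^{1-\alpha}\Big\},\qquad \alpha=\frac1{2-2^{1-B}},$$
up to a factor $O(\log K)$. For two arms and any fixed $B$, we find the exact leading constant. Three additional batches also give the exact Lai–Robbins regret on every fixed instance. Our algorithms make the usual confidence intervals asymptotically valid uniformly over all gaps between the arms.

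## 1 INTRODUCTION

Adaptive experiments are often run in a few waves, with the allocation revised only between waves. The experimenter wants to assign few subjects to inferior treatments, and also wants confidence intervals at the end. These aims conflict. When sample sizes depend on the noise, sample means need not be asymptotically normal (Zhang et al., 2020).

One remedy is to use a *stable* algorithm, whose sample sizes are asymptotically deterministic (Lai & Wei, 1982). The paper *Stable Batched Bandit: Optimal Regret with Free Inference* (Anonymous, n.d.), called SBB below, brings this idea to batched bandits. Its main theorems concern the stability of two-armed elimination, with either two batches or order $T$ batches of fixed size. It also gives a stable sequential rule with regret at most $(16+o(1))\log T/\Delta$ at gap $\Delta$. It leaves open the cases of $K$ arms and of growing batch sizes.

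We treat both cases, obtain stability uniformly over instances, and determine its cost for every number of batches.

### 1.1 RELATED WORK

#### 1.1.1 REGRET OF BATCHED BANDITS

Without a stability requirement, $B$ batches give minimax regret $T^\alpha$ up to logarithmic factors (Perchet et al., 2016; Gao et al., 2019). We use a version of their doubly exponential grid. Jin et al. (2021) and Ren et al. (2024) attain asymptotically optimal regret with a constant expected number of batches. Our screening step in Section 3.3 follows their pattern of estimating, verifying and falling back. These works do not address stability.

#### 1.1.2 STABILITY AND INFERENCE WITH BANDIT DATA

Fully sequential UCB is stable (Kalvit & Zeevi, 2021; Khamaru & Zhang, 2024; Han et al., 2024), as is regularized mirror descent (Halder et al., 2026). Many minimax optimal index rules are not (Praharaj & Khamaru, 2025).

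The closest quantitative results are those of Chen & Lu (2026) and Wang et al. (2026). They show that the optimal product of worst-case regret and the largest standard deviation of a pull count is $T^{3/2}$, the latter within a factor $\log K$. Their algorithms update after every pull, and their criterion measures absolute rather than relative fluctuations. The $\sqrt T/\epsilon$ term in our rate is the analogue of their trade-off, and we borrow Chen and Lu's idea that a concentrated allocation must vary slowly across nearby instances. The second term is specific to batching.

Our algorithm combines several known devices: inverse-gap weights (Abe & Long, 1999), re-estimating every arm from the latest epoch (Gupta et al., 2019), aiming at a smooth target allocation (Hu et al., 2009), and topping up a sample to an estimated size (Stein, 1945; Hall, 1981).

### 1.2 CONTRIBUTIONS

Our upper bounds rest on one observation.

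*Only the last allocation has to be accurate. The earlier ones only have to stay below it.*

- Theorem 1 gives the minimax regret of stable $B$-batch algorithms at every horizon, up to $O(\log K)$. Theorem 2 gives the exact constant for two arms.
- Corollary 1 settles the question under SBB's original definition of stability: the attainable worst-case rates are exactly those growing faster than $T^\alpha$.
- Theorem 3 improves SBB's bound $16\log T/\Delta$ to the optimal $\sum_a2\log T/\Delta_a$, with $K$ arms, uniform stability and as few as four batches.

## 2 PROBLEM SET UP

An *instance* consists of $K\ge2$ reward distributions. Each is 1-sub-Gaussian, with mean $\mu_a\in[0,1]$ and variance $\sigma_a^2$. The $k$-th pull of arm $a$ returns $Y_{a,k}$, and these rewards are independent. For a vector $x$ put $\Delta_a(x)=\max_cx_c-x_a$, and let $\Delta_a=\Delta_a(\mu)$.

A *$B$-batch algorithm* makes $T$ pulls in at most $B$ batches. Before each batch it chooses how often to pull each arm, using past rewards and possibly a random seed. Let $N_a^b$ be the number of pulls of arm $a$ after $b$ batches, and let $n_{a,T}=N_a^B$. The regret is
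$$\mathbb R_T=\mathbb E[\mathrm{Reg}],\qquad \mathrm{Reg}=\sum_a\Delta_an_{a,T}.$$

Throughout,
$$\ell=\log(1/\delta),\qquad\beta=2^{1-B},\qquad\alpha=1/(2-\beta).$$
A *rounding* of a vector with integer sum replaces each entry by its floor or ceiling and preserves the sum. A *clipped* mean is a sample mean projected onto $[0,1]$.

**Goal:** We want small regret, together with standard inference from the final sample means $\bar\mu_{a,T}$ and sample variances $\hat\sigma_{a,T}^2$.

## 3 MAIN RESULTS

### 3.1 UNIFORMLY STABLE BANDIT ALGORITHMS

SBB calls an algorithm *stable* at an instance if $n_{a,T}/n_a^*\to1$ in probability for some non-random $n_a^*\to\infty$. We use a finite-sample version. An algorithm is **$(\epsilon,\delta)$-stable** if every instance has non-random numbers $n_a^*$ with
$$\mathbb P\big(e^{-\epsilon}n_a^*\le n_{a,T}\le e^\epsilon n_a^*\ \text{ for all }a\big)\ge1-\delta.\tag{1}$$
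It is **uniformly stable** if (1) holds with $\epsilon,\delta\to0$ as $T\to\infty$, and $\min_an_a^*\to\infty$ uniformly over instances. The next lemma is the classical argument of Anscombe (1952).

**Lemma 1** *Fix $K$ and a uniformly stable algorithm. Along every sequence of instances with variances bounded away from zero,*
$$\Big(\sqrt{n_{a,T}}\,(\bar\mu_{a,T}-\mu_a)/\hat\sigma_{a,T}\Big)_{a\le K}\xrightarrow{d}\mathcal N(0,I_K).$$

**Proof of Lemma 1** Let $S_a(k)=\sum_{i\le k}(Y_{a,i}-\mu_a)$ and $k_a=\lceil n_a^*\rceil$. The variables $S_a(k_a)/(\sigma_a\sqrt{k_a})$ are independent, and asymptotically standard normal by Lyapunov's theorem. By Kolmogorov's inequality, the maximum of $|S_a(k)-S_a(k_a)|$ over $|k-k_a|\le2\epsilon k_a+1$ is $o_p(\sqrt{k_a})$. So (1) lets us replace $k_a$ by $n_{a,T}$. Fourth moments are bounded, so the same maximal inequality for centered squares gives $\hat\sigma_{a,T}^2-\sigma_a^2\to0$ in probability. ∎

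**Confidence intervals:** The sequence of instances in Lemma 1 is arbitrary. Hence the coverage of $\bar\mu_{a,T}\pm z\,\hat\sigma_{a,T}/\sqrt{n_{a,T}}$ tends to its nominal level uniformly over the means, including ties and vanishing gaps.

### 3.2 INFERENCE IN $B$-BATCHED BANDITS

#### 3.2.1 INSTABILITY OF ELIMINATION AT ITS THRESHOLD

SBB's two-batch rule pulls both arms $m$ times. It drops an arm that trails by more than $\sqrt{8\log T/m}$, and otherwise samples both equally. Take unit-variance Gaussian rewards, $8\log T\le m=o(T)$, and a gap equal to this threshold. Then the inferior arm receives either $m$ or about $T/2$ pulls, each with probability tending to $1/2$.

The same happens at a fixed gap $\Delta$ when $m=\lceil8\log T/\Delta^2\rceil$. Thus the boundary case $m\Delta^2/(8\log T)\to1$ must be excluded from SBB's Theorem 1, and the rule is not uniformly stable.

#### 3.2.2 A STABLE TOP-UP STRATEGY

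We replace elimination by a smooth allocation. Let $p=1+\lceil\log_2K\rceil$. For $x\in[0,1]^K$ and $\lambda>0$, define the probability vector
$$\pi_a(x,\lambda)=\frac{f_a/K+f_a^p/\sum_cf_c^p}{1+\sum_cf_c/K},\qquad f_a=\frac\lambda{\lambda+\Delta_a(x)}.$$

---
**Algorithm 1** Explore then top up

**Inputs:** Batch lengths $T_1,\dots,T_{B-1}$ with sum at most $T/6$, and scales $\lambda_1\ge\dots\ge\lambda_B$. Set $x^0=0$.

**Batches $b=1,\dots,B-1$:** Pull the arms according to a rounding of $T_b\,\pi(x^{b-1},\lambda_b)$. Let $x^b$ be the clipped means of this batch alone.

**Batch $B$:** Take as target a rounding of $q(x^{B-1})$, where
$$q(x)=6\sum_{b<B}T_b\,\pi(x,\lambda_b)+\Big(T-6\sum_{b<B}T_b\Big)\pi(x,\lambda_B).$$
Give each remaining pull to an arm whose total count is still below its target.

---

The targets sum to $T$, so the last step is always possible. If no arm has overshot, the final counts equal the targets.

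Let $\mathbb R^*$ be the infimum of the worst-case regret over all $(\epsilon,\delta)$-stable $B$-batch algorithms.

**Theorem 1** *There are universal constants $c,C>0$ such that for all $K,B\ge2$, $T\ge1$, $0<\epsilon\le1/16$ and $0<\delta\le\min\{1/K,1/300\}$,*
$$c\,\Psi\le\mathbb R^*\le C\,\Psi\log K,\qquad\Psi=\min\Big\{T,\ \frac{\sqrt{KT\ell}}\epsilon+\Big(\frac T\epsilon\Big)^\alpha(K\ell)^{1-\alpha}\Big\}.$$
*The upper bound is attained by Algorithm 1 with batch lengths fixed in advance and $n^*=q(\mu)$, or by equal allocation when $\Psi\ge T/500$. The lower bound allows data-dependent batch lengths and uses only unit-variance Gaussian instances.*

The proof is in Section 4.

**How many batches are useful:** The first term of the rate is unavoidable even for fully sequential algorithms. It dominates the second exactly when $T/(K\ell)\le\epsilon^{-(2^B-2)}$. So $O(\log\log T)$ batches always match full adaptivity up to $O(\log K)$. A constant number suffices when $\epsilon$ is polynomially small in $T$.

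**Corollary 1** *Fix $K,B\ge2$.*

*(a) If $r_T/T^\alpha\to\infty$, some uniformly stable $B$-batch algorithm has worst-case regret $o(r_T)$.*

*(b) Suppose a $B$-batch algorithm is stable, in SBB's sense, at the single instance with all arms $\mathcal N(0,1)$. Then its worst-case regret divided by $T^\alpha$ tends to infinity.*

In SBB's two-armed setting we also identify the constant.

**Theorem 2** *Let $K=2$ and fix $B\ge2$. If $\epsilon,\delta\to0$ with $\ell/\epsilon=T^{o(1)}$, then*
$$\mathbb R^*=(1+o(1))\Big(\frac T{2e\epsilon}\Big)^\alpha(4\ell)^{1-\alpha}.$$

Sections A.1 and A.2 contain the proofs.

### 3.3 LAI–ROBBINS REGRET WITH UNIFORM INFERENCE

**Theorem 3** *Fix $K\ge2$ and $B\ge1$, and let $r_T/T^\alpha\to\infty$. There is a uniformly stable $(B+3)$-batch algorithm with worst-case regret $o(r_T)$ such that, on every fixed instance,*
$$\lim_{T\to\infty}\frac{\mathbb R_T}{\log T}=\sum_{a:\Delta_a>0}\frac2{\Delta_a}.$$

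The algorithm and proof are in Section A.3. Several arms may be optimal, and the bound on the number of batches holds on every sample path. The case $B=1$ uses four batches, with a trivial worst-case bound.

**Comparison with the lower bound:** Consider unit-variance Gaussian arms with means in $(0,1)$. Any algorithm with subpolynomial regret on all such instances has $\liminf\mathbb R_T/\log T\ge\sum_{\Delta_a>0}2/\Delta_a$ (Lai & Robbins, 1985). The constant in Theorem 3 therefore cannot be improved, even without stability or batching.

## 4 PROOFS

We prove Theorem 1 here. Write $N=T/(K\ell)$. The constants $c,C$ are universal and may change from line to line.

### 4.1 UPPER BOUND IN THEOREM 1

We compare mean vectors through
$$d_\lambda(x,y)=\max_a\Big|\log\frac{\lambda+\Delta_a(x)}{\lambda+\Delta_a(y)}\Big|,$$
which is nonincreasing in $\lambda$.

**Lemma 2** *For $x,\mu\in[0,1]^K$ and $\lambda>0$:*

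1. *$\pi_a(x,\lambda)\ge\lambda/[2K(\lambda+\Delta_a(x))]$.*
2. *$|\log\pi_a(x,\lambda)-\log\pi_a(\mu,\lambda)|\le3p\,d_\lambda(x,\mu)$.*
3. *$\sum_a\pi_a(x,\lambda)\Delta_a\le4\lambda\,e^{d_\lambda(x,\mu)}$.*
4. *If $|x_a-\mu_a|\le\theta\sqrt{\lambda(\lambda+\Delta_a)}$ for all $a$, then $e^{d_\lambda(x,\mu)/2}\le1+2\theta$.*

**Proof** The denominator of $\pi_a$ is at most 2, which gives part 1. Replacing $x$ by $\mu$ changes the logarithm of the numerator by at most $2p\,d_\lambda$, and that of the denominator by at most $d_\lambda$. This gives part 2.

For part 3, note that $f_a\Delta_a(x)\le\lambda$. If $\Delta_a(x)>\lambda$, then also $f_a^p\Delta_a(x)\le\lambda2^{1-p}\le\lambda/K$. Since $\sum_cf_c^p\ge1$, we get $\sum_a\pi_a\Delta_a(x)\le3\lambda$. Now use $\Delta_a\le e^{d_\lambda}(\lambda+\Delta_a(x))$.

For part 4, put $u_a=1+\Delta_a/\lambda$ and $u_a'=1+\Delta_a(x)/\lambda$. We have
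$$-\theta\le\frac{\max x-\max\mu}\lambda\le\sup_{u\ge1}(\theta\sqrt u-u+1)\le\theta+\frac{\theta^2}4.$$
Hence $-2\theta\sqrt{u_a}\le u_a'-u_a\le2\theta\sqrt{u_a}+\theta^2$. It follows that $\sqrt{u_a'}\le\sqrt{u_a}+\theta$ and $\sqrt{u_a}\le\sqrt{u_a'}+2\theta$. Since $u_a,u_a'\ge1$, the claim follows. ∎

**Step 1: Parameters.** Set
$$\varphi=\frac{\sqrt N}\epsilon+\Big(\frac N\epsilon\Big)^\alpha,\quad v=\frac{250\epsilon\varphi^2}N,\quad s_0=\frac{500\varphi}N,\quad s_j=\frac{2^{j+1}v^{2^j}}\varphi\quad(j\ge1).$$
If $s_0\ge1$, then $\Psi\ge T/500$, and a deterministic equal allocation suffices. Assume $s_0<1$, so that $\Psi=K\ell\varphi$. Direct calculation gives
$$s_1=\epsilon^2\varphi s_0^2,\qquad s_j=2^{1-j}\varphi s_{j-1}^2\ \ (j\ge2),\qquad s_j\ge2s_{j-1}\ \ (j\ge1).\tag{2}$$
Since $\varphi^{2-\beta}\ge N/\epsilon$, we have $v\ge\varphi^\beta$ and so $s_{B-1}\ge1$.

Let $J\le B-1$ be the first index with $s_J\ge1$. We use only $J+1$ batches. For the rest of this subsection $B$ denotes $J+1$, with $\varphi$ unchanged. Let $\epsilon_{B-1}=\epsilon$, let $\epsilon_b=1$ for $b<B-1$, and put
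$$r_b=\min\{1,s_{B-b}\},\qquad\lambda_b=3p\,r_b,\qquad T_b=\Big\lceil\frac{10^4K\ell\,(B-b)}{\epsilon_b^2r_{b+1}^2}\Big\rceil.$$
By (2) and $\epsilon s_0\ge500/\sqrt N$,
$$\sum_{b<B}T_b\le\frac{2\cdot10^4K\ell}{\epsilon^2s_0^2}\sum_{j\ge1}j4^{1-j}\le\frac T6,$$
and
$$\sum_{b<B}T_br_b+Tr_B\le K\ell\varphi\Big(2\cdot10^4\sum_{j\ge1}j2^{1-j}+500\Big)\le C\Psi.\tag{3}$$
Lemma 2(1) gives $T_b\pi_a(x,\lambda_b)\ge T_br_b/(4K)\ge2500/\epsilon_b^2$. So rounding changes a batch allocation by at most a factor 2. Also $q_a(x)\ge2500/\epsilon^2$, so rounding changes the target by at most a factor $e^{\epsilon/2}$.

**Step 2: Error recursion.** Let $m_a^b$ be the number of pulls of arm $a$ in batch $b<B$. Define
$$W_b=\max_a\sqrt{m_a^b}\,|x_a^b-\mu_a|,\qquad V_b=\exp\big(d_{\lambda_b}(x^{b-1},\mu)/2\big).$$
Given the past, $\mathbb P(W_b>u)\le2Ke^{-u^2/2}$, and hence $\mathbb E[W_b^2\mid\text{past}]\le2\log(2K)+2\le6\ell$. Since $\lambda_1=3p$, we have $V_1\le1+1/(6p)$.

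By Lemma 2(1) and $\lambda_{b+1}\le\lambda_b$,
$$m_a^b\ge\frac{T_b}{4KV_b^2(1+\Delta_a/\lambda_{b+1})}.$$
Thus Lemma 2(4) applies to $x^b$ with $\lambda=\lambda_{b+1}$ and $\theta=2W_bV_b\sqrt{K/T_b}/\lambda_{b+1}$. It yields
$$V_{b+1}\le1+\frac{\epsilon_bW_b}{75p\sqrt{\ell(B-b)}}\,V_b.\tag{4}$$

**Step 3: Regret.** Conditioning on the past in (4) gives $\|V_{b+1}\|_2\le1+\|V_b\|_2/2$. So $\mathbb EV_b^2\le4$ for all $b$. On every sample path,
$$n_{a,T}\le2\sum_{b<B}T_b\pi_a(x^{b-1},\lambda_b)+2q_a(x^{B-1}).$$
Apply Lemma 2(3) to each term, using $d_{\lambda_b}\le d_{\lambda_B}$ for the terms inside $q$. With (3), this gives
$$\mathbb R_T\le C\Big(\sum_{b<B}T_b\lambda_b+T\lambda_B\Big)\le Cp\Psi.$$

**Step 4: Stability.** The event that $W_b^2\le8\ell(B-b)$ for all $b<B$ fails with probability at most $\sum_{j\ge1}2K\delta^{4j}\le\delta$. On this event, induction in (4) gives $V_{b+1}\le1+\epsilon_b/(12p)\le2$. Therefore
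$$d_{\lambda_b}(x^{b-1},\mu)\le\frac1{3p}\quad(b<B),\qquad d_{\lambda_B}(x^{B-1},\mu)\le\frac\epsilon{6p}.$$
By Lemma 2(2), the rounded target of arm $a$ is within a factor $e^{\pm\epsilon}$ of $q_a(\mu)$. The same lemma gives
$$N_a^{B-1}\le2e\sum_{b<B}T_b\pi_a(\mu,\lambda_b)\le\frac e3\,q_a(\mu)\le e^{-\epsilon}q_a(\mu).$$
No arm has overshot, so the final counts equal the targets. This proves (1) with $n^*=q(\mu)$. ∎

### 4.2 LOWER BOUND IN THEOREM 1

We use two standard change-of-measure bounds. Suppose that under both $P$ and $Q$ the rewards $Y_{a,k}$ are independent unit-variance Gaussians. Let the event $F$ depend only on the seed and on a fixed set of rewards, whose squared mean differences sum to at most $s$. Then
$$Q(F)\le e^{s/2}\sqrt{P(F)},\qquad Q(F)\le\Phi\big(\Phi^{-1}(P(F))+\sqrt s\big),\tag{5}$$
where $\Phi$ is the normal distribution function. The first bound is Cauchy–Schwarz and the second is the Neyman–Pearson lemma.

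We apply (5) to events that concern the counts through batch $b+1$ and imply $N_a^b\le t$. Such an event depends on arm $a$ only through its first $\lfloor t\rfloor$ rewards, because batch $b+1$ is chosen before its rewards are seen.

Let $P_{a,\Delta}$ be the Gaussian instance in which arm $a$ has mean $\Delta$ and all others have mean zero. Write $P_0$ when $\Delta=0$. The next lemma says that low regret forces slow sampling at a tie.

**Lemma 3** *Let $\ell,\rho\ge1$ and $R=K\ell\rho$. Suppose that, for all $a$, $\Delta\in(0,1]$ and $u\ge4$,*
$$P_{a,\Delta}(\mathrm{Reg}>uR)\le e^{-\ell/2}u^{-1/2}.$$
*Put $t'=2^{121}\ell\rho^{2-4\beta}$ and $t=2^{121}\ell\rho^{2-2\beta}$. Then for at least two arms $a$, the event $E_a=\{N_a^{B-2}\le t',\ N_a^{B-1}\le t\}$ has $P_0(E_a)\ge1/2$.*

**Proof** Let $t_0=0$. For $1\le b<B$ define
$$h_b=\min\big\{1,\sqrt{\ell/(2t_{b-1})}\big\},\qquad t_b=2^{20(B-b)}R/(Kh_b),$$
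with $h_1=1$. Induction gives $\ell\le t_b\le2^{40(B-b)+41}\ell\rho^{2-2^{1-b}}$. In particular, $t_{B-2}\le t'$ and $t_{B-1}\le t$.

Draw a pair of distinct arms uniformly, independently of the run. Let $G_b$ be the event that both have at most $t_i$ pulls after batch $i$, for every $i\le b$. Fix $b$, and put $j=B-b$ and $u=2^{16j}$. For each arm $a$ of the pair, consider
$$F_a=G_{b-1}\cap\Big\{\sum_{c\ne a}N_c^b>uR/h_b\Big\}.$$
Under $P_{a,h_b}$ this event implies $\mathrm{Reg}>uR$. Since $t_{b-1}h_b^2\le\ell/2$, (5) gives $P_0(F_a)\le u^{-1/4}=16^{-j}$ for each choice of the pair.

On $G_{b-1}$, outside these two events, the total count after batch $b$ is at most $2uR/h_b$. Whenever the total is this small, at most a fraction $2\cdot16^{-j}$ of the arms exceed $t_b$. Averaging over the pair gives $P_0(G_{b-1}\setminus G_b)\le6\cdot16^{-j}$. These bounds sum to less than $1/2$, so some fixed pair has $P_0(G_{B-1})\ge1/2$. ∎

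Now fix an $(\epsilon,\delta)$-stable algorithm with worst-case regret $K\ell\rho_0$, and let $k=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Given an arm $a$ and a gap $\Delta\le1$, consider the chain $P_i=P_{a,i\Delta/k}$ for $0\le i\le k$. Let $\mathcal S_i$ be the box of count vectors specified by (1) under $P_i$, with center $n^*(i)$. If $\mathcal S_i$ and $\mathcal S_{i+1}$ intersect, then
$$n_a^*(i+1)\le e^{2\epsilon}n_a^*(i).\tag{6}$$
Note also that $e^{2\epsilon(k+1)}\le3/2$. We write $n_T$ for the vector of final counts.

**Step 1: The sequential term.** Choose $a$ with $n_a^*(0)\le e^\epsilon T/K$, and let $\Delta=\min\{1,k/\sqrt{3N}\}$.

Suppose (6) holds for all steps before $i$. Then $n_{a,T}\le3T/(2K)$ on $\{n_T\in\mathcal S_i\}$. If $\mathcal S_i$ and $\mathcal S_{i+1}$ were disjoint, this event would have $P_{i+1}$-probability at most $\delta$. Then (5), with $s\le\ell/2$, would give $1-\delta\le\delta^{1/4}$, which is false.

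So (6) holds along the whole chain, and $n_{a,T}\le3T/4$ on $\mathcal S_k$. The regret under $P_k$ is at least $\Delta T/8$, which gives
$$\rho_0\ge c\min\{N,\sqrt N/\epsilon\}.$$
This finishes the proof if $N\le\epsilon^{-2}$. Otherwise put $\rho=\max\{1,\rho_0\}$. We then have
$$\rho\ge c\sqrt N/\epsilon\qquad\text{and}\qquad\rho\le C\rho_0.\tag{7}$$

**Step 2: The batch term.** Let $R=K\ell\rho$. On any instance, (1) implies $\sum_a\Delta_an_a^*\le e^\epsilon R/(1-\delta)$, and hence $\mathbb P(\mathrm{Reg}>2R)\le\delta$. With Markov's inequality, for $u\ge4$,
$$\mathbb P(\mathrm{Reg}>uR)\le\min\{\delta,1/u\}\le\sqrt{\delta/u}.$$
So Lemma 3 applies. One of its two arms, say $a$, has $n_a^*(0)\le e^\epsilon T/2$. Use the chain for this arm with
$$\Delta=\min\Big\{1,\ \sqrt{\ell/(4t')},\ k\sqrt{\ell/(4t)}\Big\}.$$

Define a hybrid law $Q_i$. Under it, the first $\lfloor t'\rfloor$ rewards of arm $a$ have mean zero, its later rewards have mean $i\Delta/k$, and all other arms have mean zero. The event $E_a$ does not depend on those later rewards, so $Q_i(E_a)=P_0(E_a)\ge1/2$.

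For $j\in\{i,i+1\}$, compare $Q_i$ with $P_j$ on the first $\lfloor t\rfloor$ rewards of arm $a$. Here $s\le t'\Delta^2+t(\Delta/k)^2\le\ell/2$, so
$$Q_i\big(E_a\cap\{n_T\notin\mathcal S_j\}\big)\le\delta^{1/4}<1/4.$$
Hence $\mathcal S_i$ and $\mathcal S_{i+1}$ intersect. By (6), $n_{a,T}\le3T/4$ on $\mathcal S_k$, and the regret under $P_k$ is again at least $\Delta T/8$. That is,
$$\rho\ge cN\min\{1,\ \rho^{2\beta-1},\ \rho^{\beta-1}/\epsilon\}.$$

If the minimum is the first entry, then $\rho\ge cN$. If it is the third, then $\rho^{2-\beta}\ge cN/\epsilon$. If it is the second, then $\rho^{2-2\beta}\ge cN$. Taking the geometric mean of this with $\rho^2\ge cN/\epsilon^2$ from (7) again gives $\rho^{2-\beta}\ge cN/\epsilon$. In every case $\rho\ge c\min\{N,(N/\epsilon)^\alpha\}$. Together with (7), this proves the lower bound. ∎

## 5 DISCUSSION

We determined the regret of stable batched algorithms up to $O(\log K)$, and to leading order for two arms. With a fixed number of batches, stability costs an unbounded factor over $T^\alpha$, but this factor may grow arbitrarily slowly. On a fixed Gaussian instance it costs nothing to first order.

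Removing the factor $\log K$ remains open. The algorithms in Theorems 2 and 3 use data-dependent batch lengths, and we have not determined the best constants for fixed lengths. Our numerical constants are not optimized, and Theorem 3 is an asymptotic statement whose tuning is not meant for short horizons.

## A REMAINING PROOFS

Throughout this appendix $T$ is sufficiently large. Notation introduced in a subsection is local to it.

### A.1 PROOF OF COROLLARY 1

For (a), apply Theorem 1 with $\epsilon=\delta\to0$ sufficiently slowly, and recall that $\alpha>1/2$ and $q_a(\mu)\ge\epsilon^{-2}$.

For (b), suppose the worst-case regret is at most $R=AT^\alpha$ along a subsequence, for a constant $A$. By Markov's inequality, Lemma 3 applies with $\ell=1$. It gives $t\asymp T^{2-2\alpha}$ and $t'=o(t)$. Of its two arms, let $a$ have the smaller $n_a^*$ under $P_0$. Stability gives $P_0(n_{a,T}>3T/4)\to0$.

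Fix $x>0$ and let $\Delta=x/\sqrt t$. By (5),
$$P_{a,\Delta}(E_a)\ge e^{-t'\Delta^2}P_0(E_a)^2\ge\tfrac14-o(1),\qquad P_{a,\Delta}\big(E_a\cap\{n_{a,T}>3T/4\}\big)\to0.$$
So the regret is at least $(1/16-o(1))\,xT/\sqrt t$, which has order $xT^\alpha$. For large $x$ this exceeds $R$, a contradiction. ∎

### A.2 PROOF OF THEOREM 2

Let $\Delta=\mu_1-\mu_2$, $R_0=(T/(2e\epsilon))^\alpha(4\ell)^{1-\alpha}$ and $w_b=(4\ell/R_0)^{1-2^{-b}}$. Write $w=w_{B-1}$. For some $c>0$ and all $1\le b<B$,
$$w_0=1,\qquad w_b^2=\frac{4\ell w_{b-1}}{R_0},\qquad\frac{w_b}{w_{b-1}}\le T^{-c},\qquad R_0=\frac{Tw}{2e\epsilon}.\tag{8}$$

**Lower bound.** Fix $\theta\in(0,1)$, and suppose the worst-case regret is at most $\theta^2R_0$ along a subsequence. As in Section 4.2, stability gives $\mathbb P(\mathrm{Reg}>\theta R_0)\le\delta$ on every instance. Let $P_\Delta$ be Gaussian with means $(1\pm\Delta)/2$. By the second bound in (5),
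$$P(F)\le\delta\ \text{ and }\ s\le2\theta^2\ell\quad\Longrightarrow\quad Q(F)=o(1).\tag{9}$$

Let $t_0=0$ and $t_b=R_0/w_{b-1}=4\ell/w_b^2$. Let $G_b$ be the event that both counts are at most $t_i$ after batch $i$, for all $i\le b$. Under $P_{\pm\theta w_{b-1}}$, pulling the inferior arm more than $t_b$ times has probability at most $\delta$. On $G_{b-1}$, comparison with $P_0$ has $s\le t_{b-1}\theta^2w_{b-1}^2/2\le2\theta^2\ell$. So (9) and induction give $P_0(G_{B-1})\to1$.

The event $G_{B-1}$ depends only on the first $t_{B-2}$ rewards of each arm, and $t_{B-2}(w/\epsilon)^2\to0$. By (5), $P_\Delta(G_{B-1})\to1$ uniformly over $|\Delta|\le w/\epsilon$.

Label the arms so that $n_2^*\ge e^{-\epsilon}T/2$ under $P_0$. Consider the gaps $2i\theta w$ for $0\le i\le k=\lfloor1/(2\epsilon)\rfloor$. On $G_{B-1}$, comparing the midpoint of two consecutive gaps with either of them has $s\le t_{B-1}\theta^2w^2/2=2\theta^2\ell$. By (9), under the midpoint the counts lie in both stability boxes with probability $1-o(1)$, uniformly in $i$. So consecutive boxes intersect.

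At the last gap, with probability at least $1-\delta$,
$$n_{2,T}\ge e^{-2\epsilon(k+1)}T/2=(1-o(1))\,T/(2e).$$
That gap is $(1-o(1))\theta w/\epsilon$, so the regret is at least $(1-o(1))\theta R_0$. This is a contradiction. Now let $\theta\uparrow1$.

**The algorithm.** Fix $\eta\in(0,1/2)$. Constants below may depend on $\eta$ and $B$. Put $R=(1+\eta)R_0$, $\kappa=(1-\eta)\epsilon/w$, and
$$g(u)=\max\{\eta,\ u,\ \eta u_+^2\},\qquad h_b(y)=\frac R{w_{b-1}\,g(y/w_{b-1})}.$$
Start with $D_0=0$. In batch $b<B$, pull arm 1 $\lceil h_b(w_{b-1}-D_{b-1})\rceil$ times and arm 2 $\lceil h_b(w_{b-1}+D_{b-1})\rceil$ times. Let $D_b$ be the batch mean of arm 1 minus that of arm 2. By (8), these batches use $o(T)$ pulls.

For $d\ge0$ define
$$G(d)=(1+\eta)\sum_{b<B}h_b(d),\qquad\psi(d)=G(d)+\Big(\frac T2-G(0)\Big)e^{-\kappa d},\qquad\psi(-d)=T-\psi(d).$$
In the last batch, top up as in Algorithm 1 toward a rounding of $(\psi(-D_{B-1}),\psi(D_{B-1}))$. By symmetry we may assume $\Delta\ge0$.

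**Estimation error.** Let $e_b=|D_b-\Delta|$ and $H(x)=\sqrt{g(1+x)+g(1-x)}$. The function $H$ is Lipschitz, and $H^2\le2+\eta$ on $[-1,1]$. Given the past, $D_b-\Delta$ is sub-Gaussian with variance proxy
$$v_b=w_{b-1}H(D_{b-1}/w_{b-1})^2/R.$$
Let $z^2=2\log(2B/\delta)$ and $W=\max\{1,\max_be_b/(z\sqrt{v_b})\}$. Then $\mathbb P(W>u)\le\delta^{u^2}$ for $u\ge1$. Since $z^2(2+\eta)\le4\ell(1+\eta)$, (8) gives a constant $A$ with
$$e_b\le Ww_b\Big(1+A\,\frac{\Delta+(e_{b-1}-w_{b-1})_+}{w_{b-1}}\Big).$$
Put $\tau=2AT^{-c}$ and $M=((1+A)W)^B$. Starting from $e_0\le w_0$, induction gives
$$e_b\le w_b+\tau\Delta\ \text{ on }\{W=1\},\qquad e_b\le M(w_b+\tau\Delta)\ \text{ always}.\tag{10}$$
Every moment of $M$ is bounded uniformly in $T$ and the instance.

**Stability.** On $[-2,2]$ we have $\psi\ge R/2$ and, almost everywhere,
$$|(\log\psi)'(d)|\le\min\{\kappa,\ C\log T/|d|\}.$$
For $d>0$ this follows from $|(\log G)'(d)|\le2/\max\{d,\eta w_{B-2}\}$ and $ye^{-y}\le2e^{-y}\log T+1/T$. For $d<0$ it follows by reflection, since $\psi(d)\ge\psi(-d)$.

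Work on $\{W=1\}$. If $\Delta\le w/\sqrt\tau$, then $e_{B-1}\le(1+\sqrt\tau)w$, and replacing $\pm\Delta$ by $\pm D_{B-1}$ changes $\log\psi$ by at most $(1-\eta+o(1))\epsilon$. Otherwise $e_{B-1}\le2\sqrt\tau\Delta$, and the change is $O(\sqrt\tau\log T)=o(\epsilon)$. Rounding adds $O(1/R)=o(\epsilon)$. So the targets are within a factor $e^{\pm\epsilon}$ of $n^*=(\psi(-\Delta),\psi(\Delta))$.

Arm 1 has not overshot, since its target has order $T$. For arm 2, (10) gives $w_b+D_b\ge(1-\tau)\Delta$, so
$$N_2^{B-1}\le B+(1-\tau)^{-2}G(\Delta)/(1+\eta)\le e^{-\epsilon}\psi(\Delta).$$
Thus (1) holds.

**Regret.** On $\{W=1\}$ we have $\mathrm{Reg}\le e^\epsilon\Delta\psi(\Delta)$. For $d>0$,
$$d\psi(d)\le(1+\eta)R\sum_{b=0}^{B-2}\min\Big\{1,\frac d{\eta w_b},\frac{w_b}{\eta d}\Big\}+\frac{R_0}{1-\eta}\,\kappa d\,e^{1-\kappa d}.$$
The scales $w_0,\dots,w_{B-2},1/\kappa$ are separated by powers of $T$. So for each $d$ all terms but at most one are $o(R_0)$, uniformly. Hence $\sup_{d\ge0}d\psi(d)\le(1+3\eta+o(1))R_0$.

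It remains to treat $\{W>1\}$. If $M\tau\le1/2$, then (10) gives $\Delta\le2Mw_b+2(D_b)_+$. Batch $b+1<B$ therefore costs at most $2MR/\eta+2R+1$. The last batch costs at most $2MwT+2\sup_{d\ge0}d\psi(d)+1$. So $\mathrm{Reg}\le CMR_0$. If $M\tau>1/2$, then $\mathrm{Reg}\le T\le(4AM)^{1/c}$.

Combining the two cases, $\mathbb E[\mathrm{Reg}^2]=O(R_0^2)$. By Cauchy–Schwarz, the event $\{W>1\}$ contributes $O(\sqrt\delta R_0)=o(R_0)$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.3 PROOF OF THEOREM 3

Let $\mathcal M$ be Algorithm 1 with horizon $T_0=\lfloor T/2\rfloor$, tuned as in Corollary 1(a), and let $q$ be its target function. For $B=1$, let $\mathcal M$ be equal allocation and $q_a\equiv T_0/K$. Set
$$L=\log T,\quad\gamma=L^{-1/16},\quad\eta=L^{-1/8},\quad\xi=L^{-2},\quad M=L^6,$$
$$F(d)=\max\Big\{\frac{2L}{(\max\{d,3\gamma\}-\gamma)^2},\ M^{1-(d/\gamma-3)_+}\Big\},\qquad\chi(d)=T^{-3\min\{1,(d/\gamma-1)_+\}}.$$
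On $[0,1]$ we have $2L\le F\le M$, with $F=M$ on $[0,3\gamma]$. The functions $\log F$ and $\log\chi$ are Lipschitz with constants $\gamma^{-1}\log M$ and $3L/\gamma$.

---
**Algorithm 2** Screen, explore, then top up

**Batch 1:** Pull each arm $\lceil\sqrt L\rceil$ times. Let $y$ be the clipped means.

**Batch 2:** Pull arm $a$ another $\lceil F(\Delta_a(y))\rceil$ times. Let $y'$ be the clipped means of this batch.

**Batch 3:** If $\|y-y'\|_\infty\le\eta$, skip this batch and set $x=y'$. Otherwise pull each arm $\lceil M\rceil$ times, and let $x$ be the clipped means of this batch.

**Remaining $B$ batches:** Let $T'$ be the number of pulls left, $S=\{a:\Delta_a(x)\le\gamma\}$ and $\chi_a=\chi(\Delta_a(x))$. Run the first $B-1$ batches of $\mathcal M$. Whenever it requests an arm $a\notin S$, return the constant $x_a$ without pulling. Let $U_a$ be the final counts that $\mathcal M$ then plans. In the last batch, bring the numbers of pulls made since batch 3 to a rounding of $(T'\chi_aU_a/\sum_c\chi_cU_c)_a$.

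---

The last step is feasible, because $\chi_a=1$ on $S$ and $\sum_c\chi_cU_c\le T_0\le T'$. Also $\sum_c\chi_cU_c\ge1$, so an arm with $\Delta_a(x)>2\gamma$ receives at most one pull after batch 3.

**Step 1: Screening retains the optimal arms.** Let $\mathcal H$ be the event that:

- every batch mean from batches 2 and 3 based on at least $M$ samples is within $\xi$ of the truth, and
- $y_a'>\mu_a-(\Delta_a(y)-\gamma)$ whenever $\Delta_a(y)>3\gamma$.

Conditional sub-Gaussian bounds give $\mathbb P(\mathcal H^c)\le4Ke^{-L^2/2}+K/T=O(1/T)$. We claim that on $\mathcal H$,
$$|x_a-\mu_a|\le\xi\quad\text{whenever }\Delta_a=0\text{ or }\Delta_a(x)\le2\gamma.\tag{11}$$

This is immediate if batch 3 is run. Otherwise $|\Delta_a(x)-\Delta_a(y)|\le2\eta\le\gamma$. So every arm with $\Delta_a(x)\le2\gamma$ had at least $M$ samples in batch 2, and in particular $\max x\le\max\mu+\xi$. An optimal arm with $\Delta_a(y)>3\gamma$ would satisfy
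$$y_a'=x_a\le\mu_a+\xi-\Delta_a(y)+2\eta\le\mu_a-(\Delta_a(y)-\gamma),$$
contradicting $\mathcal H$. So optimal arms also had at least $M$ samples, which proves (11).

Given the first three batches, $\mathcal M$ runs on a valid instance with means $\mu_a'=\mu_a$ on $S$ and $\mu_a'=x_a$ elsewhere. On $\mathcal H$, (11) gives $|\max x-\max\mu|\le\xi$ and places all optimal arms in $S$. Hence
$$\max\mu'=\max\mu,\qquad\Delta_a(\mu')\ge\gamma-\xi\quad(a\notin S).\tag{12}$$

**Step 2: Uniform stability.** Let $\mathcal H'$ be the event that $y$ and $y'$ are both within $\eta/2$ of $\mu$ in every coordinate. It fails with probability at most $4K\exp(-L^{1/4}/8)$. On $\mathcal H\cap\mathcal H'$ batch 3 is skipped, and the following hold uniformly over instances.

- $F(\Delta_a(y))/F(\Delta_a)\to1$, since $\eta\gamma^{-1}\log M\to0$.
- $\chi_a/\chi(\Delta_a)\to1$. If $\Delta_a$ and $\Delta_a(x)$ both exceed $2\gamma$, the two values are equal. Otherwise $\Delta_a(y)\le3\gamma$, so the two gaps differ by at most $2\xi$, and $L\xi/\gamma\to0$.
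- $q_a(\mu')/q_a(\mu)\to1$. By (12), the gaps of $\mu'$ and $\mu$ agree on $S$ and have ratio $1+O(\eta/\gamma)$ elsewhere, so Lemma 2(2) applies.

By stability of $\mathcal M$, $U_a/q_a(\mu')\to1$ in probability, uniformly. Also $T'/T\to1$, and the first batch and the rounding errors are negligible compared with $F\ge2L$. So Algorithm 2 is uniformly stable, with
$$n_a^*=F(\Delta_a)+T\,\frac{\chi(\Delta_a)q_a(\mu)}{\sum_c\chi(\Delta_c)q_c(\mu)}.$$

**Step 3: Worst-case regret.** The first three batches cost $O(L^6)$, and $\mathcal H^c$ contributes $O(1)$. Let $\mathrm{Reg}'=\sum_a\Delta_a(\mu')U_a$, so that $\mathbb E[\mathrm{Reg}']=o(r_T)$ uniformly. On $\mathcal H$, every arm with $\Delta_a(x)\le2\gamma$ has $\Delta_a\le3\gamma$ and $\Delta_a\le2\Delta_a(\mu')$, by (11) and (12).

If $\sum_{a\in S}U_a\ge T_0/2$, then $T'/\sum_c\chi_cU_c\le5$, and the regret after batch 3 is at most $K+10\,\mathrm{Reg}'$. Otherwise (12) gives $\mathrm{Reg}'\ge\gamma T/5$, and that regret is at most $K+3\gamma T\le K+15\,\mathrm{Reg}'$. So the worst-case regret is $o(r_T)$.

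**Step 4: Fixed instances.** Let $\Delta_a>0$. Eventually $\Delta_a>4\gamma$, and $F(\Delta_a)=(2+o(1))L/\Delta_a^2$. On $\mathcal H$ we then have $\Delta_a(x)>2\gamma$, so arm $a$ is pulled at most once after batch 3. Therefore
$$\mathbb En_{a,T}\le\lceil\sqrt L\rceil+(1+o(1))F(\Delta_a)+2\lceil M\rceil\,\mathbb P(\mathcal H'^c)+1+T\,\mathbb P(\mathcal H^c)=(2+o(1))\frac L{\Delta_a^2}.$$
Batch 2 on the event $\mathcal H'$ gives the matching lower bound. Multiplying by $\Delta_a$ and summing over the arms completes the proof. ∎
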